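\documentclass{elsarticle}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\journal{arXiv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\begin{frontmatter}

\title{Calcium dynamics in neurons with endoplasmic reticulum: short proofs of the wellposedness and error theorems of Guan and Queisser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guan and Queisser studied a model of neuronal calcium in which three diffusion-reaction equations are coupled through membrane fluxes, one of them gated by a system of ordinary differential equations. We give short proofs of their two main results. The first is that, on $C^{1,\beta}$ domains and for $C^1$ initial data with positive calcium concentrations and a buffer in its physical range, the model has a unique classical solution, which stays in this range and is bounded on every finite time interval. One barrier function replaces the estimates of heat potentials and the continuation in time. The second is the energy error bound $O(\Delta t+h^k)$ for their implicit-explicit $P_k$ finite element scheme with cut-off nonlinearities, when the solution and its time derivative are bounded in $H^{k+1}$. We compare the scheme directly with an interpolant. No nonlinear elliptic projection is needed, and the smallness condition on the time step disappears.
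\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Calcium in a neuron diffuses in the cytosol, binds to a buffer, and is stored in the endoplasmic reticulum (ER). Pumps and channels move it across the membranes, and the state of a channel depends on the past concentration. This leads to parabolic equations on adjoining domains, coupled by nonlinear interface conditions with memory. We consider the model analyzed by Guan and Queisser \cite{GQ}, which is based on \cite{Breit2018,Keizer1996}.

Let $\Omega\subset\R^d$, $d=2,3$, be the cell and $\Omega_e$ the ER. Both are bounded $C^{1,\beta}$ domains, $0<\beta<1$, and $\overline\Omega_e\subset\Omega$. The ER membrane is $\Upsilon=\partial\Omega_e$, and the cytosol is $\Omega_c=\Omega\setminus\overline\Omega_e$. For $0<t\le T$, the cytosolic calcium $u$, the buffer $b$ and the ER calcium $u_e$ satisfy
\begin{equation}\label{pde}
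\left\{
\begin{aligned}
&\partial_tu-D_c\Delta u=f(b,u),\quad \partial_tb-D_b\Delta b=f(b,u)&&\text{in }\Omega_c,\\
&\partial_tu_e-D_e\Delta u_e=0&&\text{in }\Omega_e,\\
&D_c\partial_\nu u=g_c:=C_3^c(c_o-u)-J_N-J_P&&\text{on }\partial\Omega,\\
&D_e\partial_\nu u_e=-D_c\partial_\nu u=g_e:=J_S-J_R-C_3^e(u_e-u)&&\text{on }\Upsilon,\\
&D_b\partial_\nu b=0&&\text{on }\partial\Omega_c,
\end{aligned}
\right.
\end{equation}
with initial values $u_0,b_0,u_{e,0}$. Each $\partial_\nu$ is taken along the outer normal of the domain of the function concerned. The reaction is $f(b,u)=K_b^-(b^0-b)-K_b^+bu$, and the fluxes are
\begin{equation}\label{flux}
\begin{aligned}
J_P&=\frac{C_1^cu^2}{K_p^2+u^2},&\qquad J_N&=\frac{C_2^cu}{K_n+u},\\
J_S&=\frac{C_2^eu}{(K_s+u)\phi_m(u_e)},&\qquad J_R&=C_1^eP(t,u)(u_e-u).
\end{aligned}
\end{equation}
All parameters are positive constants. The function $\phi_m(s)$ equals $m/2$ for $s\le0$, equals $s$ for $s\ge m$, and equals $m/(2-5\sigma^3+6\sigma^4-2\sigma^5)$ for $\sigma=s/m\in(0,1)$. The last denominator decreases from $2$ to $1$, so $1/\phi_m$ is Lipschitz with values in $(0,2/m]$.

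The open probability is $P(t,u)=1-c_1-c_2$. At each point of $\Upsilon$, the channel state $q=(c_1,o,c_2,1-c_1-o-c_2)^{\top}$ solves
\begin{equation}\label{ode}
q'=A(u)q,\qquad
A(u)=\begin{bmatrix}
-k_a^+u^4&0&0&k_a^-\\
0&-k_b^-&0&k_b^+u^3\\
0&0&-k_c^-&k_c^+\\
k_a^+u^4&k_b^-&k_c^-&-k_a^--k_b^+u^3-k_c^+
\end{bmatrix}.
\end{equation}
This is system (12) of \cite{GQ} with the fourth state written out. As there, $q(0)=q_0(u(0))$, where $q_0$ is a Lipschitz map from $\R$ to the probability vectors.

Parabolic interface problems without gating were treated in \cite{Calabro2006,Cangiani2013,Connors2009}. For \eqref{pde}--\eqref{ode}, the only proofs we know are those of \cite{GQ}, which has two main results. The first is boundedness, existence and uniqueness (Theorems 3.1 and 3.2 there). Its proof represents several auxiliary solutions by heat potentials, estimates the singular kernels on a short time interval, and continues in time. The second is the error estimate for an implicit-explicit scheme (Theorem 6.1 there). It rests on a coupled nonlinear elliptic projection with memory, which has to be constructed, estimated, differentiated in time and estimated again.

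The goal of this paper is to prove both results without those steps. We keep the plan of \cite{GQ} of cutting off the nonlinearities and iterating. The simplification comes from a function that is uniformly small but has a normal derivative bounded below. By the maximum principle, it makes the solution operator of the linear problem small in a weighted norm on all of $[0,T]$. This gives the upper bound and the contraction, and the same function gives strict positivity and the trace inequality. For the scheme, an interpolant already has a residual of order $\Delta t+h^k$ in the dual of $H^1$, so one energy estimate suffices. No lemma of \cite{GQ} is assumed. From parabolic theory we quote only the solvability of the linear Neumann problem for the heat equation, which \cite{GQ} also quotes, and interior derivative estimates.

The individual tools are classical. Exponentially weighted norms in fixed point arguments are due to Bielecki \cite{Bielecki1956}. Auxiliary functions are common in comparison arguments for nonlinear boundary conditions, see \cite{Pao1992,Gladkov2023}. The use of the trace inequality in Galerkin estimates follows Douglas and Dupont \cite{Douglas1973}, and the explicit terms are measured in a dual norm as by Akrivis, Crouzeix and Makridakis \cite{ACM1999}. Reed and Guan \cite{ReedGuan2026} recently proved error bounds without a step restriction for a different gated model, the Hodgkin--Huxley equations on a graph, using cut-offs and a linear Ritz projection.

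Section \ref{Lemmas} contains the notation and four lemmas. Wellposedness is proved in Section \ref{EUB} and the error estimate in Section \ref{FD}. Section \ref{con} concludes.

\section{Lemmas}\label{Lemmas}

We first write the system as one equation. Let $\cO$ be the union of translates of $\Omega_c,\Omega_c,\Omega_e$ with disjoint closures. We regard $w=(u,b,u_e)$, $w_0=(u_0,b_0,u_{e,0})$ and $D=(D_c,D_b,D_e)$ as scalar functions on these three pieces. Put $Q=(0,T]\times\cO$ and
\[
Lv=\begin{cases}\partial_tv-D\Delta v&\text{in }Q,\\ D\partial_\nu v&\text{on }(0,T]\times\partial\cO.\end{cases}
\]
Let $F[w]$ collect the right-hand sides. In $\cO$ it is $(f,f,0)$. On the boundary of the first piece it is $g_c$ on $\partial\Omega$ and $-g_e$ on $\Upsilon$, and on the boundaries of the other two it is $0$ and $g_e$. The model becomes
\begin{equation}\label{model}
Lw=F[w]\quad\text{on }(0,T]\times\overline\cO,\qquad w(0)=w_0.
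\end{equation}

A function $v\in C(\overline Q)$ is \emph{regular} if $\partial_tv,\nabla v,\nabla^2v$ are continuous in $Q$ and $\partial_\nu v$ exists on $(0,T]\times\partial\cO$. As in \cite[Chapter 5]{Friedman}, $\partial_\nu v(t,x)$ is the limit of $\nu(x)\cdot\nabla v(t,y)$ as $y\to x$ nontangentially. Solutions are understood to be regular. Note that
\begin{equation}\label{min}
Lv(t,x)\le0\quad\text{if $v$ attains its minimum over $\overline Q$ at $(t,x)$ with $t>0$.}
\end{equation}
At a boundary point this follows from the mean value theorem along the normal.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\cO)$, and $\|\cdot\|_\infty$ for the supremum norm. We also set
\[
\langle v,y\rangle=\int_\cO vy\dd x+\int_{\partial\cO}vy\dd S,\qquad
\|v\|_*^2=\langle v,v\rangle,\qquad
[v]_\lambda=\sup_{(0,T]\times\overline\cO}e^{-\lambda t}|v|.
\]

\begin{lemma}\label{barrier}
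For every $\epsilon>0$ there are $\rho\in C^\infty(\R^d)$ and $\lambda>0$ such that
\[
0<\rho\le\epsilon\ \text{ on }\overline\cO,\qquad D\partial_\nu\rho\ge1\ \text{ on }\partial\cO,\qquad L(e^{\lambda t}\rho)\ge e^{\lambda t}.
\]
\end{lemma}
\begin{proof}
Glue local defining functions of $\partial\cO$ by a partition of unity and multiply by a constant. This gives $r\in C^1(\R^d)$ with $r=0$ and $D\partial_\nu r\ge2$ on $\partial\cO$. The function $\frac\epsilon4\bigl(2+\sin(4r/\epsilon)\bigr)$ has values in $[\epsilon/4,3\epsilon/4]$ and the same normal derivative as $r$. Let $\rho$ be a mollification of it that is close enough in $C^1(\overline\cO)$. Then choose $\lambda$ so that $\lambda\rho-D\Delta\rho\ge1$ on $\overline\cO$.
\end{proof}

For any such $\rho$, the divergence theorem gives the trace inequality, as in \cite[Theorem 1.5.1.10]{Grisvard}:
\begin{equation}\label{trace}
\int_{\partial\cO}v^2\dd S\le\int_\cO\nabla\cdot(v^2D\nabla\rho)\dd x\le C\|v\|\bigl(\|v\|+\|\nabla v\|\bigr),\qquad v\in H^1(\cO).
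\end{equation}

\begin{lemma}\label{comp}
Let $v$ be regular, and let $\epsilon,\lambda$ be as in Lemma \ref{barrier}.
\begin{itemize}
\item[(i)] If $v(0)\ge0$, and $Lv\ge0$ wherever $v<0$, then $v\ge0$.
\item[(ii)] $[v]_\lambda\le\|v(0)\|_\infty+\epsilon[Lv]_\lambda$.
\end{itemize}
The same holds on each piece of $\cO$ and on shorter intervals $[0,T']$.
\end{lemma}
\begin{proof}
Put $z=e^{\lambda t}\rho$. If $v$ in (i) is negative somewhere, then $v+\theta z$ has a negative minimum for small $\theta>0$. At that point $t>0$ and $v<0$, so $L(v+\theta z)>0$, contrary to \eqref{min}. For (ii), assume $[Lv]_\lambda<\infty$ and apply (i) to $\|v(0)\|_\infty+[Lv]_\lambda z\pm v$.
\end{proof}

The next two lemmas are the elementary Lipschitz bounds. They correspond to Lemmas 2.1 and 2.2 of \cite{GQ}.

\begin{lemma}\label{gate}
Let $u,\tilde u\in C[0,T]$ with $|u|,|\tilde u|\le R$. Then $|P(t,u)|+|\partial_tP(t,u)|\le C_R$ and
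\[
|P(t,u)-P(t,\tilde u)|\le C_R\Bigl(|u(0)-\tilde u(0)|+\int_0^t|u-\tilde u|\dd s\Bigr).
\]
If $u\ge0$ on $[0,t]$, then $0\le P(t,u)\le1$.
\end{lemma}
\begin{proof}
The matrix $A$ is bounded and Lipschitz on $[-R,R]$. The estimates follow from Gronwall's inequality, applied first to \eqref{ode} and then to
\[
(q-\tilde q)'=A(u)(q-\tilde q)+(A(u)-A(\tilde u))\tilde q.
\]
If $u\ge0$ and $\kappa$ is large, $e^{\kappa t}q$ solves a linear system whose matrix $A(u)+\kappa I$ has non-negative entries, so $q\ge0$. The columns of $A$ sum to zero, so $q$ remains a probability vector.
\end{proof}

A \emph{cut-off} is a bounded Lipschitz function $\phi:\R\to\R$ with $\inf\phi>-\min(K_s,K_n)$. A \emph{modified nonlinearity} $\bar F$ is obtained from $F$ by applying cut-offs to $b$ and $u$ in $f$, to $u$ in $J_N$ and $J_S$, and to $u$ and $u_e$ in $J_R$, including the argument of $P$. The other occurrences of the unknowns may be cut off or left alone. The modification in \cite[Sections 4--6]{GQ} is of this form.

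\begin{lemma}\label{lip}
Let $\bar F$ be a modified nonlinearity. There is a constant $C$ such that, for $w,\tilde w\in C(\overline Q)$, $y=w-\tilde w$ and $s,t\in[0,T]$,
\begin{align}
\|\bar F[w](t)-\bar F[\tilde w](t)\|_*&\le C\Bigl(\|y(t)\|_*+\|y(0)\|_*+\int_0^t\|y(\tau)\|_*\dd\tau\Bigr),\label{lip1}\\
\|\bar F[w](t)-\bar F[w](s)\|_*&\le C\bigl(\|w(t)-w(s)\|_*+|t-s|\bigr).\label{lip2}
\end{align}
Both also hold with $\|\cdot\|_\infty$ in place of $\|\cdot\|_*$.
\end{lemma}
\begin{proof}
By Lemma \ref{gate}, $P=P(t,\phi(u))$ stays in a fixed bounded interval. Each term of $\bar F$ is affine or a product of bounded Lipschitz functions of $u,b,u_e,P$. Hence it is globally Lipschitz in these four quantities. Insert the bounds of Lemma \ref{gate} at each point and take norms, using Minkowski's inequality for the integral.
\end{proof}

\section{Existence, Uniqueness and Boundedness}\label{EUB}

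\subsection{The Linear Problem}

Let $X$ be the space of functions in $C(\overline Q)$ that are Lipschitz in $x$, uniformly in $t$, near each point of $Q$. Regular functions belong to $X$. The following is the classical result on the heat equation that we quote.

\begin{lemma}\label{linear}
Let $v_0\in C^1(\overline\cO)$. Let $G$ agree in $Q$ with a function in $X$, and on $(0,T]\times\partial\cO$ with a function in $C([0,T]\times\partial\cO)$. Then there is a regular $v$ with $Lv=G$ and $v(0)=v_0$. For each compact $E\subset Q$,
\begin{equation}\label{grad}
\max_E|\nabla v|\le C_E\bigl(\|v\|_\infty+\|G\|_\infty+\|v_0\|_{C^1}\bigr).
\end{equation}
\end{lemma}

To locate it in the textbooks, write $v=y_1+y_2$ on each piece. Here $y_1$ is the whole-space solution whose initial value is a $C^1_c$ extension of $v_0$ and whose source is $G|_Q$, extended by zero. It solves the equation classically in $Q$, and $y_1,\nabla y_1$ are continuous on $[0,T]\times\R^d$ and bounded by $C(\|G\|_\infty+\|v_0\|_{C^1})$, see \cite[Chapter 1]{Friedman}. The function $y_2$ solves the homogeneous heat equation with zero initial value and the continuous flux $G-D\partial_\nu y_1$. It exists on $C^{1,\beta}$ domains by \cite[Chapter 5, Section 3]{Friedman}. The interior derivative estimate \cite[Section 2.3.3]{Evans} for $y_2$ gives \eqref{grad}. The solution is unique by Lemma \ref{comp}(ii).

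\subsection{Wellposedness}

We assume that $w_0$ is continuous and that, on the closed domains,
\begin{equation}\label{data}
u_0>0,\qquad u_{e,0}>0,\qquad 0\le b_0\le b^0.
\end{equation}
Suppose that $u,u_e\ge0$ and $0\le b\le b^0$ up to time $t$. Then $0\le P\le1$, and each of $bu,J_P,J_N,J_S$ lies between $0$ and a constant times $u$. Inspection of \eqref{pde} therefore gives $K>0$, depending only on the parameters, such that
\begin{align}
\|F[w](t)\|_\infty&\le K(1+\|w(t)\|_\infty),\label{growth}\\
F[w](t)&\ge-Kw(t)\quad\text{on the closed first and third pieces.}\label{sign}
\end{align}
Take $\rho,\lambda$ from Lemma \ref{barrier} with $\epsilon=1/(2K)$, and set
\[
M=(1+2\|w_0\|_\infty)e^{\lambda T}.
\]
Let $\pi w$ be obtained by replacing $u,u_e$ with the nearest points of $[0,M]$, and $b$ with the nearest point of $[0,b^0]$. The \emph{clipped problem} is
\begin{equation}\label{clipped}
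Lw=F[\pi w],\qquad w(0)=w_0.
\end{equation}

\begin{theorem}\label{bounds}
Assume \eqref{data}. Every solution of \eqref{model} or of \eqref{clipped} satisfies
\[
0<u\le M,\qquad 0<u_e\le M,\qquad 0\le b\le b^0\qquad\text{for }0\le t\le T.
\]
In particular, the two problems have the same solutions.
\end{theorem}
\begin{proof}
Write $Lw=F[\hat w]$, where $\hat w=(\hat u,\hat b,\hat u_e)$ is $w$ or $\pi w$. Let $[0,T']\subset[0,T]$ be the largest interval on which $u,u_e\ge0$. Then $T'>0$, and we first work on this interval.

Where $b<0$ we have $\hat b\le0$, so $f(\hat b,\hat u)\ge0$. Where $b>b^0$ we have $\hat b\ge b^0$, so $f(\hat b,\hat u)\le0$. Lemma \ref{comp}(i), applied to $b$ and to $b^0-b$, gives $0\le b\le b^0$. Hence $0\le\hat w\le w$, and \eqref{growth}--\eqref{sign} apply to $\hat w$.

On the first and third pieces we now have $Lw\ge-Kw$. Let $\theta>0$ be a lower bound for $u_0$ and $u_{e,0}$, and put
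\[
\zeta=\theta e^{-\gamma t-K\rho},\qquad \gamma=K+K\max_{\overline\cO}|D\Delta\rho|.
\]
Then $L\zeta\le-K\zeta$, both in the interior and on the boundary. Thus $L(w-\zeta)\ge-K(w-\zeta)$, and Lemma \ref{comp}(i) gives $w\ge\zeta>0$ on these pieces up to time $T'$. By continuity, $T'=T$.

Finally, Lemma \ref{comp}(ii) and \eqref{growth} give
\[
[w]_\lambda\le\|w_0\|_\infty+\tfrac12\bigl(1+[w]_\lambda\bigr).
\]
Hence $[w]_\lambda\le1+2\|w_0\|_\infty$ and $w\le M$.
\end{proof}

\begin{theorem}\label{EU}
Let $w_0\in C^1(\overline\cO)$ satisfy \eqref{data}. For every $T>0$, the model \eqref{pde}--\eqref{ode} has exactly one solution on $[0,T]$.
\end{theorem}
\begin{proof}
By Theorem \ref{bounds}, it suffices to consider \eqref{clipped}. For $w\in X$, the function $F[\pi w]$ is an allowed right-hand side in Lemma \ref{linear}. Indeed, the clipped reaction is a Lipschitz function of $(b,u)$, and $P$ is continuous in $(t,x)$ by Lemma \ref{gate}. Let $\cT w\in X$ be the regular solution of $Lv=F[\pi w]$, $v(0)=w_0$. The solutions of \eqref{clipped} are the fixed points of $\cT$.

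The map $w\mapsto F[\pi w]$ is a modified nonlinearity. By \eqref{lip1} in the supremum norm, it is Lipschitz for $[\,\cdot\,]_\mu$, with a constant $K'$ independent of $\mu>0$. Let $\mu$ be the exponent that Lemma \ref{barrier} gives for $\epsilon=1/(2K')$. Lemma \ref{comp}(ii) yields
\begin{equation}\label{contr}
[\cT w-\cT\tilde w]_\mu\le\tfrac12[w-\tilde w]_\mu,\qquad w,\tilde w\in X.
\end{equation}
So there is at most one fixed point, and the iterates $\cT^j0$ converge uniformly on $\overline Q$ to some $w$. By \eqref{grad}, their gradients are uniformly bounded on compact subsets of $Q$. Hence $w\in X$, and \eqref{contr} gives $\cT w=\lim_j\cT^{j+1}0=w$.
\end{proof}

\begin{remark}
In Theorem \ref{EU}, continuity of $w_0$ is enough. By linearity we only need to extend Lemma \ref{linear} with $G=0$ to $v_0\in C(\overline\cO)$. Approximate $v_0$ uniformly by $C^1$ functions. By Lemma \ref{comp}(ii), the corresponding solutions $v^j$ converge uniformly. The limit $v$ solves the heat equation in $Q$ and obeys the interior estimate. Let $y$ be the regular solution with source $v$, zero flux and zero initial value. Since $tv^j$ solves the same problem with source $v^j$, Lemma \ref{comp}(ii) gives $tv=y$. Thus $\partial_\nu v=0$ for $t>0$.
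\end{remark}

\section{Error Estimate for the Fully Discrete Implicit-Explicit Scheme}\label{FD}

Let $S_h\subset H^1(\cO)\cap C(\overline\cO)$ be the product of the conforming $P_k$ spaces, $k\ge1$, on shape regular meshes of size $h$ of the three pieces. As in the analysis of \cite{GQ}, the domains and the integrals are represented exactly; see \cite{Lenoir1986} for curved elements. We use only that there is a linear map $I_h$ into $S_h$, such as nodal interpolation, with
\begin{equation}\label{interp}
\|v-I_hv\|_{H^1(\cO)}\le Ch^k\|v\|_{H^{k+1}(\cO)}.
\end{equation}

Let $w$ be the solution from Theorem \ref{EU}. Fix a modified nonlinearity $\bar F$ whose cut-offs leave the values of this solution unchanged, so that $\bar F[w]=F[w]$. Theorem \ref{bounds} allows such a choice in advance. Put $a(v,y)=(D\nabla v,\nabla y)$, $\Delta t=T/N$, $t_n=n\Delta t$ and $d_tv^{n+1}=(v^{n+1}-v^n)/\Delta t$. Given $U^0\in S_h$, the scheme of \cite{GQ} defines $U^{n+1}\in S_h$ by
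\begin{equation}\label{scheme}
(d_tU^{n+1},v)+a(U^{n+1},v)=\langle\bar F[U](t_n),v\rangle,\qquad v\in S_h.
\end{equation}
Here $U(t)$ is the piecewise linear function of time with values $U^n$, and \eqref{ode} is solved with the cut-off first component of $U$ as input. The right-hand side involves only $U^0,\dots,U^n$. Each step therefore consists of three independent positive definite linear systems.

\begin{theorem}\label{error}
Suppose that $w,\partial_tw\in L^\infty(0,T;H^{k+1}(\cO))$ and that $\|w_0-U^0\|_{H^1(\cO)}\le C_0h^k$, as holds for $U^0=I_hw_0$. Then, for every $N\ge1$, the errors $e^n=w(t_n)-U^n$ satisfy
\[
\max_{0\le n\le N}\|e^n\|^2+\Delta t\sum_{n=1}^N\|\nabla e^n\|^2\le C(\Delta t^2+h^{2k}),
\]
where $C$ is independent of $h$ and $\Delta t$.
\end{theorem}

Each squared norm is the sum of those of the three components, so this is the estimate of \cite[Theorem 6.1]{GQ}. The smoothness assumed is that which appears in \cite[Theorems 4.1 and 5.1]{GQ}.

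\begin{proof}
Put $\delta=\Delta t+h^k$, and give $H^1(\cO)$ the equivalent norm defined by
\[
\|v\|_V^2=a(v,v)+\frac1{2T}\|v\|^2.
\]
By \eqref{trace}, $\|v\|_*\le C\|v\|_V$. Let $W(t)$ be piecewise linear with values $W^n=I_hw(t_n)$, and let $\xi=W-U$. The function $w$ is Lipschitz in time with values in $H^{k+1}$, and $I_h$ commutes with $d_t$. So \eqref{interp} gives, for $s,t\in[t_n,t_{n+1}]$,
\begin{equation}\label{cons}
\|W(s)-w(t)\|_V+\|d_t(W-w)^{n+1}\|+\|\xi^0\|_V\le C\delta.
\end{equation}

Since $w(t)\in H^2(\cO)$, the trace of $\nabla w(t)$ is almost everywhere its limit along a locally fixed transversal direction, so its normal component is $\partial_\nu w$. Green's formula then gives $(\partial_tw,v)+a(w,v)=\langle\bar F[w],v\rangle$. Average this over $[t_n,t_{n+1}]$ and subtract \eqref{scheme}. For $v\in S_h$ we obtain
\begin{equation}\label{erreq}
\begin{aligned}
&(d_t\xi^{n+1},v)+a(\xi^{n+1},v)=(d_t(W-w)^{n+1},v)\\
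&\qquad+\frac1{\Delta t}\int_{t_n}^{t_{n+1}}\Bigl(a(W^{n+1}-w(t),v)+\langle\bar F[w](t)-\bar F[U](t_n),v\rangle\Bigr)\dd t.
\end{aligned}
\end{equation}
In the last term, add and subtract $\bar F[w](t_n)$. Apply \eqref{lip2} to the first difference, and \eqref{lip1} with $w-U=(w-W)+\xi$ to the second. Together with \eqref{cons}, this bounds the right-hand side of \eqref{erreq} by $Cr_n\|v\|_V$, where
\[
r_n=\delta+\|\xi^n\|_*+\Delta t\sum_{l=0}^n\|\xi^l\|_*.
\]

Take $v=2\Delta t\,\xi^{n+1}$ and use $2Cr_n\|\xi^{n+1}\|_V\le C^2r_n^2+\|\xi^{n+1}\|_V^2$. Then
\[
\|\xi^{n+1}\|^2-\|\xi^n\|^2+\Delta t\,a(\xi^{n+1},\xi^{n+1})\le\frac{\Delta t}{2T}\|\xi^{n+1}\|^2+C^2\Delta t\,r_n^2.
\]
Sum over $0\le n<j$, where $1\le j\le N$. The Cauchy--Schwarz inequality gives
\[
\sum_{n=0}^{j-1}r_n^2\le3j\delta^2+3(1+T^2)\sum_{l=0}^{j-1}\|\xi^l\|_*^2.
\]
Since $\Delta t/(2T)\le1/2$ and $\|\xi^0\|_*\le C\delta$, it follows that
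\[
\frac12\|\xi^j\|^2+\Delta t\sum_{l=1}^ja(\xi^l,\xi^l)\le C\delta^2+C_1\Delta t\sum_{l=1}^{j-1}\|\xi^l\|_*^2.
\]
By \eqref{trace} and Young's inequality, $C_1\|v\|_*^2\le\frac12a(v,v)+C\|v\|^2$. Hence
\[
\|\xi^j\|^2+\Delta t\sum_{l=1}^ja(\xi^l,\xi^l)\le C\delta^2+C\Delta t\sum_{l=1}^{j-1}\|\xi^l\|^2.
\]
The last sum stops at $j-1$. The discrete Gronwall inequality therefore bounds the left-hand side by $Ce^{CT}\delta^2$, whatever the size of $\Delta t$. Since $e^n=\xi^n+w(t_n)-W^n$, the theorem follows from \eqref{cons}.
\end{proof}

\begin{remark}
The semi-discrete estimate \cite[Theorem 5.1]{GQ} follows from the same computation. Let $U(t)\in S_h$ solve $(\partial_tU,v)+a(U,v)=\langle\bar F[U],v\rangle$ with $U(0)=I_hw_0$. Put $\xi=I_hw-U$ and $\delta=h^k\|w\|_{W^{1,\infty}(0,T;H^{k+1})}$. By \eqref{interp} and \eqref{lip1},
\[
(\partial_t\xi,\xi)+a(\xi,\xi)\le C\Bigl(\delta+\|\xi\|_*+\int_0^t\|\xi\|_*\dd s\Bigr)\|\xi\|_V.
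\]
The last paragraph of the proof, with integrals in place of sums, gives $\sup_t\|w-U\|^2+\int_0^T\|\nabla(w-U)\|^2\dd t\le C\delta^2$.
\end{remark}

\section{Conclusion}\label{con}

We have reproved the boundedness, existence, uniqueness and error theorems of \cite{GQ}. Wellposedness reduces to the weighted maximum principle of Lemma \ref{comp}, and the error estimate to the identity \eqref{erreq}. The fluxes enter through the bounds \eqref{growth}--\eqref{sign} and their Lipschitz continuity, and they are never differentiated. The error estimate holds for every time step and needs no second time derivative of the solution. As in \cite{GQ}, it concerns the scheme with cut-offs and exactly integrated gating equations.

\begin{thebibliography}{99}

\bibitem{GQ}
Q.~Guan, G.~Queisser, Modeling calcium dynamics in neurons with endoplasmic reticulum: existence, uniqueness and an implicit-explicit finite element scheme, arXiv:2109.11673 (2021).

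\bibitem{Breit2018}
M.~Breit, G.~Queisser, What is required for neuronal calcium waves? A numerical parameter study, Journal of Mathematical Neuroscience 8 (2018), article 9.

\bibitem{Keizer1996}
J.~Keizer, L.~Levine, Ryanodine receptor adaptation and Ca$^{2+}$-induced Ca$^{2+}$ release-dependent Ca$^{2+}$ oscillations, Biophysical Journal 71 (1996) 3477--3487.

\bibitem{Calabro2006}
F.~Calabr\`o, P.~Zunino, Analysis of parabolic problems on partitioned domains with nonlinear conditions at the interface. Application to mass transfer through semi-permeable membranes, Mathematical Models and Methods in Applied Sciences 16 (2006) 479--501.

\bibitem{Cangiani2013}
A.~Cangiani, E.~H. Georgoulis, M.~Jensen, Discontinuous Galerkin methods for mass transfer through semipermeable membranes, SIAM Journal on Numerical Analysis 51 (2013) 2911--2934.

\bibitem{Connors2009}
J.~M. Connors, J.~S. Howell, W.~J. Layton, Partitioned time stepping for a parabolic two domain problem, SIAM Journal on Numerical Analysis 47 (2009) 3526--3549.

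\bibitem{Bielecki1956}
A.~Bielecki, Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires, Bulletin de l'Acad\'emie Polonaise des Sciences, Cl.~III 4 (1956) 261--264.

\bibitem{Pao1992}
C.~V. Pao, Nonlinear Parabolic and Elliptic Equations, Plenum Press, New York, 1992.

\bibitem{Gladkov2023}
A.~Gladkov, Local existence of solutions and comparison principle for initial boundary value problem with nonlocal boundary condition for a nonlinear parabolic equation with memory, arXiv:2305.18767 (2023).

\bibitem{Douglas1973}
J.~Douglas, T.~Dupont, Galerkin methods for parabolic equations with nonlinear boundary conditions, Numerische Mathematik 20 (1973) 213--237.

\bibitem{ACM1999}
G.~Akrivis, M.~Crouzeix, C.~Makridakis, Implicit-explicit multistep methods for quasilinear parabolic equations, Numerische Mathematik 82 (1999) 521--541.

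\bibitem{ReedGuan2026}
H.~Reed, Q.~Guan, High-order unconditionally stable IMEX BDF--FEM schemes for the Hodgkin--Huxley model on a branched axon, arXiv:2611.02423 (2026).

\bibitem{Friedman}
A.~Friedman, Partial Differential Equations of Parabolic Type, Prentice-Hall, Englewood Cliffs, 1964.

\bibitem{Grisvard}
P.~Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, Boston, 1985.

\bibitem{Evans}
L.~C. Evans, Partial Differential Equations, 2nd ed., American Mathematical Society, Providence, 2010.

\bibitem{Lenoir1986}
M.~Lenoir, Optimal isoparametric finite elements and error estimates for domains involving curved boundaries, SIAM Journal on Numerical Analysis 23 (1986) 562--580.

\end{thebibliography}

\end{document}
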